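# The Minimum Number of Equalizers for Fault-Tolerant Active Battery Equalization

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the hypergraph model of Ouyang *et al.*, balancing $n$ series-connected cells takes $n-1$ fixed equalizers. We determine how many are needed if any $f$ of them may fail and stop conducting. Within the same linear, lossless model, with arbitrary modules of consecutive cells, at least
$$\max\{\,n-1+f,\ \lceil (f+1)(n+1)/4\rceil\,\}$$
equalizers are required. This bound is attained for $f\le3$ and every $n\ge2$, and for every $f$ once $n$ exceeds a large absolute constant. Thus each of the first three failures costs one spare equalizer, whereas each further failure costs about $n/4$. An explicit design uses at most $(f+1)(n+2)/4+17$ equalizers for all $n\ge11$ and $f\ge3$. For $f\ge4$ and large $n$, the minimum is attained by systems whose second smallest Laplacian eigenvalue stays above an absolute constant after any $f$ failures. For $1\le f\le3$ this is impossible: in every minimum system, a single failure can reduce that eigenvalue to $O(1/n)$.

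**Index Terms**—Active battery equalization, hypergraph, fault tolerance, controllability, equalization time.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $[a,b]$ | Module consisting of cells $a,\dots,b$ |
| $C$, $c_l$ | Incidence matrix and its $l$-th column |
| $e_i$, $1_P$ | Unit vector of cell $i$ and indicator vector of module $P$ |
| $f$, $q$ | Number of failures to be tolerated, and $q=f+1$ |
| $n$, $n_e$ | Numbers of cells and of equalizers |
| $N(n,f)$ | Fewest equalizers in a system that tolerates $f$ failures |
| $w(x)$ | Number of equalizers with $c_l^Tx\ne0$ |
| $x$, $\bar x$ | State-of-charge (SOC) vector and its projection on the constant vectors |
| $x(P)$ | $\sum_{i\in P}x_i$ |
| $\Lambda_f$ | Worst second smallest Laplacian eigenvalue after at most $f$ failures |

## I. Introduction

A series battery pack is limited by its emptiest cell during discharge and by its fullest cell during charge. Active equalizers recover this capacity by moving charge within the pack. A large pack contains many of these converters, so a design should remain able to balance the cells when some of them fail.

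Chen *et al.* [2] analyzed three equalization structures at the pack level. Ouyang *et al.* [1] then described cell-cell (CC), module-module (MM), cell-pack-cell (CPC), and cell-module-cell (CMC) equalizers by a single incidence matrix $C$. They proved that $n-1$ fixed equalizers are necessary, and related the equalization time to the second smallest eigenvalue of $CC^T$. They also removed equalizers from two structures and found that the CPC system has exactly one to spare. This settles the cases $f=0$ and $f=1$.

For more failures, the closest exact result concerns graphs. A system of CC equalizers tolerates $f$ failures precisely when it is $(f+1)$-edge-connected. For $1\le f\le n-2$, the minimum size is then $\lceil(f+1)n/2\rceil$, by Harary's construction [3]. Fault-tolerant actuator selection for general linear systems is NP-complete [4], [5], and those works do not give the count for battery packs. With unrestricted columns, $n-1+f$ would always suffice, by maximum distance separable (MDS) codes or full spark frames [6], [7]. Sparse MDS generator matrices are constructed in [8], and conditioning after erasures is studied in [9]. Those constructions choose the matrix entries freely. The entries of an equalizer are dictated by its connections to the series string.

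To our knowledge, $N(n,f)$ was unknown for $f\ge2$. This paper makes three contributions, all in the model of [1] with fixed wiring.

1. We prove a lower bound on $N(n,f)$ and show that $N(n,f)=n-1+f$ for $f\le3$ and all $n\ge2$. Tolerating three failures takes $n+2$ equalizers, against $2n$ for CC systems.
2. We show that $N(n,f)=\lceil(f+1)(n+1)/4\rceil$ for all $f\ge4$ and $n\ge n_0$, where $n_0$ is an absolute constant. An explicit, nearly optimal design covers practical pack sizes.
3. For large $n$, we determine when minimum size is compatible with a post-failure eigenvalue bounded away from zero. It is for $f\ge4$, and it is not for $1\le f\le3$.

Section II states the model and the lower bound. Section III develops the constructions. Section IV derives the minimum number of equalizers and the eigenvalue bounds. Section V discusses the results, and Section VI concludes.

## II. Equalization Systems with Failures and Their Analysis

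### A. Overview of the Model

As in [1], voltage differences between cells and converter losses are neglected. With no external current,
$$x(k+1)=x(k)-DCu(k),\tag{1}$$
where $D$ is a positive diagonal matrix determined by the capacities, and $u$ lists the equalizer currents. A *module* is any interval of cells. Each column of $C$ has one of two forms.

- An **MM equalizer** has $c=1_P-1_{P'}$, for disjoint modules $P,P'$ of equal length. It is written $\langle P,P'\rangle$. Length one gives a CC equalizer.
- A **CMC equalizer** has $c=e_i-1_P/|P|$, with $i\in P$ and $|P|\ge2$. The choice $P=[1,n]$ gives a CPC equalizer.

Modules of different equalizers may overlap, and equalizers may be repeated. Throughout, $n\ge2$.

All columns sum to zero, and $D$ maps no nonzero zero-sum vector to a constant vector. Hence (1) can be steered from every state to a constant vector if and only if $\operatorname{rank}C=n-1$.

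### B. Failure Analysis

A failed equalizer carries no current, so its column is deleted. A system is *$f$-tolerant* if the rank remains $n-1$ after every deletion of at most $f$ columns. The rank drops exactly when some nonconstant vector is orthogonal to all surviving columns. Therefore $f$-tolerance is equivalent to
$$w(x)\ge f+1\quad\text{for every nonconstant }x.\tag{2}$$
We say that $x$ *violates* equalizer $l$ if $c_l^Tx\ne0$. For the post-failure eigenvalue, define
$$\Lambda_f=\min_{|F|\le f}\ \min_{x\ne\bar x}\frac{\sum_{l\notin F}(c_l^Tx)^2}{\|x-\bar x\|^2}.\tag{3}$$
A system is $f$-tolerant if and only if $\Lambda_f>0$.

The string has $n+1$ *taps*, numbered $0,\dots,n$. The module $[a,b]$ has its ends at taps $a-1$ and $b$.

**Lemma 1.** *For all $n\ge2$ and $f\ge0$,*
$$N(n,f)\ge\max\{\,n-1+f,\ \lceil(f+1)(n+1)/4\rceil\,\}.\tag{4}$$

*Proof.* At least $n-1$ columns must survive, which gives the first term. For the second, put $v_t=e_t-e_{t+1}$ for $0\le t\le n$, with $e_0=e_{n+1}=0$. Each $v_t$ is nonconstant, and $1_P^Tv_t\ne0$ only if tap $t$ is an end of $P$. Every column is a combination of two interval indicators, so at most four of the $v_t$ violate it. Summing (2) over $t$ gives $(f+1)(n+1)\le4n_e$. ∎

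The first term is the Singleton bound [6]. The second is the usual count of row weights in a generator matrix, as in [8], applied to taps. The main task is to attain these bounds.

## III. Development of Fault-Tolerant Equalization Systems

All our designs use the *backbone*: for each $2\le i\le n-1$, a CMC equalizer between cell $i$ and the module $[i-1,i+1]$. It satisfies
$$c^Tx=-\tfrac13(x_{i-1}-2x_i+x_{i+1}).$$
If this is nonzero, we say that $x$ has a *kink* at $i$.

### A. Up to Three Failures

Let $\mathcal S_n$ consist of the backbone, CC equalizers on the cell pairs $(1,2)$, $(n-1,n)$, $(1,n)$, and a CPC equalizer on cell 1. It has $n+2$ equalizers.

**Theorem 1.** *The system $\mathcal S_n$ is 3-tolerant. Consequently, $N(n,f)=n-1+f$ for all $n\ge2$ and $0\le f\le3$.*

*Proof.* Put $s_1=x_2-x_1$ and $s_i=x_{i-1}-2x_i+x_{i+1}$ for $2\le i\le n-1$. Up to nonzero factors, these are the values $c_l^Tx$ of $n-1$ of the equalizers. Since $x_j-x_1=\sum_{i<j}(j-i)s_i$, the other three values are, up to nonzero factors,
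$$\begin{bmatrix}x_n-x_{n-1}\\ x_n-x_1\\ \sum_j(x_j-x_1)\end{bmatrix}
=\sum_{t=1}^{n-1}\begin{bmatrix}1\\ t\\ t(t+1)/2\end{bmatrix}s_{n-t}.\tag{5}$$
Every square submatrix of the coefficient matrix in (5) is nonsingular. Its entries are positive. Its $2\times2$ minors on columns $r<t$ are
$$t-r,\qquad (t-r)(t+r+1)/2,\qquad rt(t-r)/2.$$
Its $3\times3$ minors are halves of Vandermonde determinants.

Suppose $x$ is nonconstant and $w(x)\le3$. Then exactly $j$ of the $s_i$ are nonzero, for some $1\le j\le3$, and at least $j$ entries of (5) vanish. This gives a singular $j\times j$ submatrix, a contradiction.

Deleting any $3-f$ equalizers from $\mathcal S_n$ leaves an $f$-tolerant system of size $n-1+f$. Lemma 1 shows that this is minimal. ∎

### B. An Explicit Design for More Failures

**Theorem 2.** *For $n\ge11$ and $f\ge3$,*
$$N(n,f)\le (f+1)(n+2)/4+17.$$

*Proof.* The function $w$ adds when systems are combined. Each copy of $\mathcal S_n$ contributes at least 4 to (2) and costs $n+2$ equalizers. It therefore suffices to treat $q=f+1\in\{5,6,7\}$.

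Let $h=\lceil(n+2)/4\rceil\ge4$, $p=h-1$, and $s=n-2h+1\ge p$. The four modules
$$[1,h],\quad[h,2h-1],\quad[s+1,s+h],\quad[s+h,n]$$
have length $h$ and cover the pack. Install $\mathcal S_h$ on each of them. For each $0\le t\le h$, add $q-4$ copies of
$$\langle[t+1,t+p],[s+t+1,s+t+p]\rangle,$$
and let $a_t$ be the value of this equalizer at $x$. For $1\le t\le h$,
$$a_t-a_{t-1}=-x_t+x_{p+t}+x_{s+t}-x_{s+p+t}.\tag{6}$$
The right side is a signed sum of the $t$-th cells of the four modules.

Let $x$ be nonconstant. There are three cases.

- If $x$ is nonconstant on at least two of the modules, then $w(x)\ge8$.
- If it is nonconstant on exactly one, then (6) is nonconstant in $t$. Some $a_t$ is nonzero, so $w(x)\ge4+(q-4)$.
- If it is constant on all four, it takes different constant values on $[1,2h-1]$ and $[s+1,n]$. Every $a_t$ is nonzero, so $w(x)\ge5(q-4)\ge q$.

The number of equalizers is $q(h+1)+4\le q(n+9)/4+4\le q(n+2)/4+17$. ∎

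### C. Templates That Meet the Tap Count

To attain (4) exactly, essentially every tap must carry $q$ terminals and no more. We first choose the modules and later decide how to pair them into MM equalizers. Only $5\le q\le12$ will be needed.

A *template* is a list of linear *tests* of three kinds:

- the backbone equalizers;
- *seam* equalizers, which join a module at the left end to one at the right end;
- *free modules* $P$, which are not yet paired and have test value $x(P)$.

A test is violated if its value is nonzero. An equalizer has cost 1, and a free module has cost $1/2$. For $n\ge100$, we use three components.

- $\mathcal B$ consists of the backbone and two copies of the seam equalizer $\langle[1,1],[n,n]\rangle$. Its cost is $n$.
- $\mathcal F$ consists of the seam equalizers $\langle[1,2],[n-2,n-1]\rangle$ and $\langle[2,3],[n-1,n]\rangle$, and all $n-3$ modules of length four as free modules. Its cost is $(n+1)/2$.
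- $\mathcal M$ consists of the seam equalizers $\langle[1,2],[n-2,n-1]\rangle$ and $\langle J,[n-1,n]\rangle$, and the free modules $[i,i+4]$ with $1\le i\le n-4$ and $i\equiv n\pmod 2$.
  - For odd $n$, set $J=[2,3]$. The cost is $(n+5)/4$.
  - For even $n$, set $J=[3,4]$ and add one free module: $[1,4]$ if $q\in\{7,11\}$, and $[1,5]$ otherwise. The cost is $(n+6)/4$.

Define
$$\mathcal T_5=\mathcal B+\mathcal M,\qquad \mathcal T_6=\mathcal B+\mathcal F+\langle[1,2],[n-1,n]\rangle.$$
Obtain $\mathcal T_q$ by adding copies of $\mathcal F$ to whichever of these has the same parity as $q$. Its cost is $q(n+1)/4$ if $q(n+1)$ is even, and $(q(n+1)+1)/4$ otherwise.

For even $q$, all free modules have length four. For odd $q$, the number of free modules of length four is even, by the choice made in $\mathcal M$. So at most one length occurs an odd number of times. If one does, duplicate a free module of that length. This rounds the cost up to an integer, and the final template has three properties.

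- **(T1)** Its cost is $\lceil q(n+1)/4\rceil$, and each length of free module occurs an even number of times.
- **(T2)** At most five free modules start at any cell.
- **(T3)** For each length that occurs, a free module of that length starts at one of any two consecutive cells in $[1,n-4]$.

For measuring distances only, arrange the cells on a circle with cell $n$ next to cell 1. The cells involved in any one test are at pairwise circular distance at most six.

**Lemma 2.** *Let $n\ge100$. Every nonzero $x$ supported on a circular arc of at most $n/4$ cells violates at least $q$ tests of $\mathcal T_q$.*

*Proof.* We show that $x$ violates at least two tests of $\mathcal F$, five of $\mathcal T_5$, and six of $\mathcal T_6$. The argument for $\mathcal T_5$ allows either choice of the additional free module.

*Step 1: Preliminaries.* We may number the cells from either end. The components $\mathcal B$ and $\mathcal F$ and the template $\mathcal T_6$ are symmetric under this reversal. Seen from either end, the seam modules of $\mathcal M$ at that end are $[1,2]$ and one other, which we again call $J$. Up to cell $n-10$, one of two patterns holds:

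- Pattern I: the free modules start at $1,3,5,\dots$, and $J=[2,3]$.
- Pattern II: the free modules start at $1,2,4,6,\dots$, and $J=[3,4]$.

Pattern II occurs only at the left end when $n$ is even. In this range, both patterns have the following properties.

(a) Every cell lies in a free module of $\mathcal M$, and every cell from 3 onward lies in two. Cell 2 also lies in two modules if $J$ is counted.

(b) Every tap is an end of $J$ or of a free module of $\mathcal M$.

Consider a vector whose first and last nonzero cells are $a$ and $b\le n-20$. A *run* is a maximal interval on which it is strictly positive or strictly negative. Let $\rho$ be the number of runs.

(c) There is a kink at $b+1$, a kink at $a-1$ if $a\ge3$, and a kink in every run that does not contain cell 1.

For the last assertion, take the last cell of the run at which $|x_i|$ is largest.

(d) If $\rho=2$ and no free module of $\mathcal M$ is violated, then $x$ is a multiple of $e_{b-1}-e_b$.

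Indeed, no free module can start at $b$, so one starts at $b-1$. Hence $x_{b-1}=-x_b$, and the runs are $[a,b-1]$ and $\{b\}$. If $a\le b-2$, the preceding free module starts at $b-2$ or $b-3$ and contains $b$. Its value is $x_{b-2}$ or $x_{b-3}+x_{b-2}$. This is nonzero, a contradiction.

*Step 2: The support lies in an interval of at most $n/4$ cells.* Number from the nearer end, so that $b\le n-20$. Up to sign, each seam test then equals the sum over its module at that end.

By (c), the kinks, the two seam tests on $[1,1]$, and one seam test on $[1,2]$ give at least $\rho+2$ violations. To see this, note that for $a=2$ the test on $[1,2]$ replaces the kink at $a-1$. For $a=1$, the two tests on $[1,1]$ replace that kink and the kink in the first run. If $a=\rho=1$, the test on $[1,2]$ is violated too, giving at least four.

For $\mathcal T_5$, the case $\rho\ge3$ is thus complete. If $\rho=1$, property (a) gives one more violation when $a=1$ and two more when $a\ge2$. If $\rho=2$, then (d) and (b) give one more.

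For $\mathcal F$, form a graph on the taps by joining the ends of each free module and each seam module. This graph is 2-regular. Label tap $t$ by $\sum_{i>t}x_i$. The edge $\{b-1,b+3\}$ has different labels at its ends, so its cycle contains a second such edge. These edges give two violated tests.

For $\mathcal T_6$, we now have at least $\rho+4$ violations, and at least six if $a=\rho=1$. In the remaining case, $\rho=1$ and $a\ge2$. Cell $a$ then lies in four modules of $\mathcal F$, which gives at least seven violations in total.

*Step 3: The support has a part at each end.* Write $x=x'+x''$, with the two nonzero parts supported on the first and the last $n/4$ cells. Call backbone tests and free modules *inner* tests. No inner test meets both parts. We examine each part in the numbering from its own end.

In $\mathcal F$, each part violates the free module starting at its cell $b$. This gives two violations.

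In $\mathcal T_6$, each part violates that module and has a kink at $b+1$. If $b\ge2$, it violates a third inner test. Either the module starting at $b-1$ is violated, or $\{b\}$ is a run and contains a kink. We are done unless one part has $b=1$, and by symmetry we may take $x'$ to be a multiple of $e_1$.

The seam tests $\langle[1,2],[n-1,n]\rangle$ and $\langle[2,3],[n-1,n]\rangle$ then differ by $x_1\ne0$, so one of them is violated. This gives six violations unless $x''$ is a multiple of $e_n$. In that case both seam tests of $\mathcal F$ are violated, which again gives six.

In $\mathcal T_5$, each part violates at least two inner tests, and at least three if $b\ge3$. This follows from (a) and (c) when $\rho=1$, from (c) and (d) when $\rho=2$, and from (c) when $\rho\ge3$. A part with $a=b=2$ has two kinks and violates the first free module. In Pattern II, a part with $b=2$ violates the free module $[2,6]$ in addition to the two tests already counted.

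So there are five inner violations unless all of the following hold: $x$ is supported on $\{1,2,n-1,n\}$, $x_1\ne0$, and $x(J)=x_2$. If no seam test were violated in this situation, then
$$x_1=x_n,\qquad x_1+x_2=x_{n-1},\qquad x_2=x_{n-1}+x_n.$$
These equations force $x_1=0$. Hence a seam test supplies the fifth violation. ∎

### D. Pairing the Free Modules

Pairing two free modules can make their violations cancel. We choose a pairing that limits this effect and also connects the pack well. Two published facts are used.

- **Friedman's theorem** [10], [11, Theorem 1] implies that, for every sufficiently large $m$, some simple 24-regular graph $G_m$ on $m$ vertices has second largest adjacency eigenvalue at most 10. Here we use $2\sqrt{23}<10$. Its second smallest Laplacian eigenvalue is therefore at least 14.
- **Fiedler's inequality** [12] states that deleting $j$ vertices from a simple graph lowers its second smallest Laplacian eigenvalue by at most $j$.

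Set $B=2860$ and let $n$ be sufficiently large. Partition the pack into $m=\lfloor n/B\rfloor$ intervals, called *blocks*, with lengths in $[B,2B)$. Identify the blocks with the vertices of $G_m$.

Fix a length $\ell$ that occurs among the free modules. By (T3), each block contains 26 free modules of length $\ell$ such that the $j$-th starts at position $110j+1$ or $110j+2$ of the block, for $0\le j\le25$. Call them *anchors*. The 96 cells that follow an anchor lie in its block and meet no anchor.

In each block, pair two anchors with each other. Use the other 24 to create one MM equalizer for each edge of $G_m$.

The remaining free modules are called *ordinary*. Two modules are *near* if their first cells are at circular distance at most $200B$.

**Lemma 3.** *For sufficiently large $n$, the ordinary modules can be partitioned into pairs of equal length such that*

1. *the members of a pair are not near each other;*
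2. *no two distinct pairs $\{P,P'\}$ and $\{U,U'\}$ have $P$ near $U$ and $P'$ near $U'$.*

*Proof.* We use a switching argument in the manner of Erdős and Sachs [13]. Take a largest partial pairing with both properties. Form a graph on the ordinary modules by joining those that are near or paired. By (T2), its degrees are bounded independently of $n$. A new pair whose members are at graph distance at least four satisfies the first condition, and satisfies the second with every old pair.

Suppose some module $P$ is unpaired. By (T1), another module $P'$ of the same length is unpaired. By (T3), there are at least $n/4$ ordinary modules of that length. One of them, $U$, is therefore at graph distance at least five from both $P$ and $P'$.

If $U$ is unpaired, add $\{P,U\}$. Otherwise, its partner $U'$ is at distance at least four from both $P$ and $P'$. Replace $\{U,U'\}$ by $\{P,U\}$ and $\{P',U'\}$. The new pairs are compatible with each other, because $U$ is near neither $U'$ nor $P'$. In both cases the pairing grows, a contradiction. ∎

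Turn each pair into an MM equalizer, and call the resulting system $\mathcal G_q$. By (T1), it has exactly $\lceil q(n+1)/4\rceil$ equalizers.

**Lemma 4.** *Let $5\le q\le12$ and let $n$ be sufficiently large. In $\mathcal G_q$, every nonzero $x$ with at most $22B$ nonzero entries has $w(x)\ge q$.*

*Proof.* Join two cells of the support if their circular distance is at most eight, and call the connected components *clusters*. Each cluster spans an arc of at most $176B\le n/4$ cells, in which no eight consecutive entries vanish. Each test meets at most one cluster, and modules that meet the same cluster are near.

At most one cluster meets $\{n-1,n,1,2\}$. Let $X$ be that cluster if it exists, and any cluster otherwise. Every other cluster produces at least three kinks, by the argument for (c) in Lemma 2.

We claim that there is a set $W$ of $q$ violated template tests meeting $X$, such that $W$ contains at most one anchor and no module in $W$ has its partner meeting $X$. For ordinary modules, the last requirement is automatic by Lemma 3.

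If $X$ meets at most one anchor, apply Lemma 2 to the restriction of $x$ to $X$. This proves the claim in that case.

Otherwise, the arc of $X$ contains the 96 cells that follow some anchor. Split them into 12 windows of eight cells. By (T3), each window contains two ordinary modules of length $\ell$ with different starting cells. If no backbone test inside the window is violated, then $x$ is affine there. It is not identically zero there, so its sums over the two modules cannot both vanish. Each window thus contains a violated test that is not an anchor. Since $q\le12$, the claim follows.

Distinct tests in $W$ belong to distinct equalizers. Each such equalizer is violated, unless the test is a module whose partner meets another cluster. By Lemma 3, each other cluster is responsible for at most one such loss among ordinary modules, and possibly for the loss of the one anchor. It supplies at least three additional kinks. Hence $w(x)\ge q$. ∎

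## IV. Equalization Performance Analysis under Failures

### A. The Minimum Required Number of Equalizers

**Theorem 3.** *There are absolute constants $n_0$ and $\lambda_0>0$ with the following property. For all $n\ge n_0$ and $f\ge4$, some system with exactly $\lceil(f+1)(n+1)/4\rceil$ equalizers, and with modules of at most five cells, has $\Lambda_f\ge\lambda_0$. Consequently, for all $n\ge n_0$ and $f\ge0$,*
$$N(n,f)=\max\{\,n-1+f,\ \lceil(f+1)(n+1)/4\rceil\,\}.\tag{7}$$

*Proof.* First let $q=f+1\le12$ and use $\mathcal G_q$. Fix a set $F$ of at most $q-1$ failed equalizers, and write
$$E(x)=\sum_{l\notin F}(c_l^Tx)^2.$$
Below, $A_1,A_2,\dots$ are positive absolute constants.

For each failed equalizer, mark one block that it meets. At most 11 blocks are marked, so their union $Z$ has at most $22B$ cells. Every equalizer that meets only unmarked blocks survives.

*Step 1: Within an unmarked block.* Let $V$ be such a block, and let $\mu_V$ be the mean of $x$ on it. Let $E_V$ be the part of $E$ due to the backbone equalizers inside $V$ and its internal anchor pair.

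If $E_V(x)=0$, then $x$ is affine on $V$ and has equal sums on two different modules of equal length. So $x$ is constant on $V$. Up to translation, only finitely many forms $E_V$ can occur. Therefore
$$\sum_{i\in V}(x_i-\mu_V)^2\le A_1E_V(x).\tag{8}$$

*Step 2: Between unmarked blocks.* An edge $VV'$ of $G_m$ between unmarked blocks has a surviving equalizer $c=1_P-1_{P'}$, and
$$\ell(\mu_V-\mu_{V'})=c^Tx-\sum_{i\in P}(x_i-\mu_V)+\sum_{i\in P'}(x_i-\mu_{V'}).$$
Square this identity and sum over these edges. The anchors are disjoint, so (8) gives
$$\sum_{VV'}(\mu_V-\mu_{V'})^2\le A_2E(x).$$
By Fiedler's inequality, the graph on the unmarked blocks has second smallest Laplacian eigenvalue at least $14-11=3$. Let $\mu$ be the average of their means. Then $\sum_V(\mu_V-\mu)^2\le A_2E(x)/3$. Together with (8) and $|V|<2B$, this yields
$$\sum_{i\notin Z}(x_i-\mu)^2\le A_3E(x).\tag{9}$$

*Step 3: On the marked blocks.* Write $x-\mu1_{[1,n]}=z+z'$, where $z$ is supported on $Z$ and $z'$ on its complement. The entries of $C$ are bounded, and each row and column has boundedly many nonzero entries. Hence $E(v)\le A_4\|v\|^2$ for every $v$. Since $E$ is unchanged by adding constants, (9) gives
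$$E(z)\le2E(x)+2E(z')\le A_5E(x).$$

By Lemma 4, the form $E$ is positive definite on vectors supported on $Z$. The matrix of $9E$ on this space has integer entries, so its determinant is at least one. Its order is at most $22B$, and its eigenvalues are at most $9A_4$. Its smallest eigenvalue is therefore bounded below by an absolute constant, so $\|z\|^2\le A_6E(z)$. It follows that
$$\|x-\bar x\|^2\le\|z\|^2+\|z'\|^2\le(A_5A_6+A_3)E(x).$$
This proves $\Lambda_f\ge\lambda_0$ for $5\le q\le12$.

*Step 4: Arbitrary $f\ge4$.* Write $f+1=q_0+8j$ with $5\le q_0\le12$. Combine $\mathcal G_{q_0}$ with $j$ copies of $\mathcal G_8$. The number of equalizers is
$$\lceil q_0(n+1)/4\rceil+2j(n+1)=\lceil(f+1)(n+1)/4\rceil.$$
After at most $f$ failures, either $\mathcal G_{q_0}$ has lost fewer than $q_0$ equalizers, or some copy of $\mathcal G_8$ has lost fewer than eight. That subsystem alone gives the bound $\lambda_0$.

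Equation (7) now follows from Lemma 1 and Theorem 1. ∎

### B. Equalization Time after Failures

Suppose the capacities are equal, so that $D=d_sI$. Let each surviving equalizer apply $u_l=k_sc_l^Tx$, where $0<d_sk_s\|C\|^2\le1$. As in [1, Lemma 2], after any $f$ failures,
$$\|x(k)-\bar x\|\le(1-d_sk_s\Lambda_f)^k\,\|x(0)-\bar x\|.\tag{10}$$
The rate in (10) is attained for the worst failure set and initial state.

The systems of Theorem 3 have $\|C\|^2=O(f)$. For fixed $f\ge4$, both the gain and the guaranteed decay rate can therefore be chosen independently of $n$. The next result shows that a bounded number of spare equalizers never gives such a guarantee.

**Theorem 4.** *(i) Every $f$-tolerant system with $f\ge1$ satisfies*
$$\Lambda_f\le\frac{6\,n_e\,(n_e-n+1)}{(n-1)^2}.\tag{11}$$
*In particular, every minimum $f$-tolerant system with $1\le f\le3$ has $\Lambda_1=O(1/n)$.*

*(ii) For every $0<\delta\le1$ there is $\lambda(\delta)>0$ such that, for all sufficiently large $n$, some system with at most $(1+\delta)n$ equalizers has $\Lambda_3\ge\lambda(\delta)$.*

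*Proof.* (i) Since $\Lambda_f\le\Lambda_1$, it suffices to bound $\Lambda_1$. Let $H$ be the pseudoinverse of $CC^T$, and put $z_l=Hc_l$ and $\tau_l=c_l^THc_l$. The $\tau_l$ are the diagonal entries of an orthogonal projection of rank $n-1$. So they lie in $[0,1]$ and sum to $n-1$.

Each $z_l$ has zero sum. Using it in (3) with $F=\{l\}$ gives
$$\Lambda_1\|z_l\|^2\le\tau_l-\tau_l^2\le1-\tau_l.$$
Since $\sum_l\|z_l\|^2=\operatorname{tr}H$, summation yields
$$\Lambda_1\operatorname{tr}H\le n_e-n+1.\tag{12}$$

Now use $v_t=e_t-e_{t+1}$ for $1\le t\le n-1$. These vectors have zero sum, and $\sum_tv_tv_t^T\preceq4I$. Every column satisfies $\sum_t(c_l^Tv_t)^2\le6$. Indeed, the jumps of a zero-padded MM column have magnitudes $1,1,1,1$ or $1,2,1$, while a CMC column gives at most $2(1+1/|P|)^2\le9/2$. By the Cauchy–Schwarz inequality,
$$4(n-1)^2=\Big(\sum_t\|v_t\|^2\Big)^2\le\Big(\sum_tv_t^THv_t\Big)\Big(\sum_t\|C^Tv_t\|^2\Big)\le4\operatorname{tr}H\cdot6n_e.$$
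Combining this with (12) proves (11). For the last assertion, substitute $n_e=n-1+f$.

(ii) Put $B'=\lceil14/\delta\rceil$. Partition the pack into $m=\lfloor n/B'\rfloor$ blocks with lengths in $[B',2B')$. Install the system of Theorem 1 on each block. For each edge of $G_m$, add a CC equalizer between the first cells of its two blocks. The total is $n+2m+12m\le(1+\delta)n$.

After any three failures, the equalizers inside each block still have only constant vectors in their common kernel. Finitely many cases occur, so (8) holds with a constant depending only on $\delta$. The Laplacian of one edge has norm two. Hence the surviving block graph has second smallest eigenvalue at least $14-6=8$. Step 2 of the proof of Theorem 3, with $Z$ empty, completes the argument. ∎

**Remark 1.** The CPC system has $CC^T=I-1_{[1,n]}1_{[1,n]}^T/n$. Its second smallest eigenvalue is 1, and any single failure lowers it to $1/n$. Thus the order in Theorem 4(i) is attained for $f=1$. The slowdown affects every 1-tolerant system with $n$ equalizers, whatever its structure.

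## V. Results and Discussion

Table I evaluates the bounds for a pack of 96 cells. All entries follow from the formulas above and from [3].

**Table I. Equalizers needed to tolerate $f$ failures when $n=96$**

| $f$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| Lower bound (4) | 95 | 96 | 97 | 98 | 122 | 146 | 170 | 194 |
| Designs of Theorems 1 and 2 | 95 | 96 | 97 | 98 | 134 | 160 | 186 | 196 |
| Best system of CC equalizers | 95 | 96 | 144 | 192 | 240 | 288 | 336 | 384 |

Three spare equalizers suffice for three failures, whereas four failures require at least 27 spares. The change occurs because an equalizer has only four terminals.

This obstruction does not depend on the lossless approximation. If all converters attached to an interior tap fail, the two adjacent cells carry the same current. With equal capacities, their SOC difference is then frozen. So at least $(f+1)(n-1)/4$ fixed two-port converters are necessary, regardless of losses and voltage curves.

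Some restriction on $n$ is necessary in (7). For $n=3$, the admissible columns have only six directions, all in one plane. A nonconstant vector orthogonal to the most frequent direction shows that $f+1\le5n_e/6$. Hence $N(3,5)\ge8$, while the right side of (7) is 7.

The constants in Theorem 3 have not been optimized. The resulting $n_0$ is far beyond practical pack sizes, and $\lambda_0$ is very small. At practical sizes, the usable statements are Lemma 1, Theorems 1 and 2, and Theorem 4(i). All the designs count converters without regard to their ratings or wiring length. Short-circuit failures and switched connections are outside the model.

## VI. Conclusions

In the linear hypergraph model with fixed equalizers, the bound $n-1$ of [1] is the first case of formula (7). The formula is exact for every pack size when $f\le3$, and for all $f$ when the pack is sufficiently large. For $1\le f\le3$, minimum size forces the worst post-failure eigenvalue to vanish as the pack grows, although an arbitrarily small fixed fraction of additional equalizers prevents this. For $f\ge4$ and large packs, minimum size and an eigenvalue bounded away from zero can be achieved together. It remains open to find the least $n_0$ for which (7) holds for every $f$.
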